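\documentclass[11pt]{amsart}
\usepackage[a4paper,margin=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\newcommand{\1}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erfc}{erfc}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\pf}{pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Critical points of Gaussian fields with an arbitrary mean]{Expected number density of critical points of isotropic Gaussian random fields with an arbitrary smooth mean}
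\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find an exact formula for the expected number density, by height and index, of the critical points of a smooth isotropic Gaussian field on $\R^d$ to which an arbitrary smooth mean is added.
In every dimension it is a one-dimensional integral of a pfaffian whose entries are built from single and double integrals of elementary functions.
This extends a theorem of Kuriki, Matsubara and Iso for constant mean, and covers the monochromatic boundary case that their theorem excludes.
Isotropy can also be weakened.
If the covariance is invariant only under $O(d-k)$, $k\le d-2$, and the gradient and the Hessian are jointly nondegenerate, the formula holds with an outer integral of dimension $1+k(k+1)/2$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X(x)$, $x\in\R^d$, be a smooth Gaussian random field.
Our principal case is the signal-plus-noise model
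\begin{equation}
\label{model}
 X(x)=\mu(x)+Z(x),\qquad \E[Z(x)]=0,\quad \E[Z(x)Z(y)]=C\bigl(\tfrac12\Vert x-y\Vert^2\bigr),
\end{equation}
where $\mu$ is deterministic, $C(0)=1$ and $C'(0)<0$.
Write $\ind(H)$ for the number of negative eigenvalues of a symmetric matrix $H$.
The \textit{expected number density} $f_{m,d}(x,\nu)$ of critical points of index $m$, at position $x$ and height $\nu$, is characterized by
\begin{equation}
\label{fm}
 \E\Bigl[\#\bigl\{x\in U \mid \nabla X(x)=0,\ \ind(\nabla^2X(x))=m,\ X(x)>\nu\bigr\}\Bigr]
 =\int_U\int_\nu^\infty f_{m,d}(x,v)\,\dd v\,\dd x
\end{equation}
for Borel sets $U$.
We study all indices at once through
\[
 F_d(x,\nu;z)=\sum_{m=0}^d f_{m,d}(x,\nu)z^m .
\]
The noise enters only through the parameters
\[
 \gamma=-C'(0),\qquad
 \sigma=\frac{C''(0)-C'(0)^2}{2C''(0)}\in\Bigl[-\frac1d,\frac12\Bigr),\qquad
 \kappa=\sqrt{\frac{1-2\sigma}{2}} .
\]

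For $\mu=0$, Cheng and Schwartzman \cite{CS} wrote $f_{m,d}$ as an average over the eigenvalues of a Gaussian orthogonally invariant matrix.
Aza\"is and Delmas \cite{AD} gave pfaffian expressions for the densities of the ordered eigenvalues of the Gaussian orthogonal ensemble (GOE), and applied them to critical points.
Kuriki, Matsubara and Iso \cite[Theorem 3.7]{KMI} then proved that, for $\mu=0$ and $\sigma>-1/d$,
\begin{equation}
\label{kmi}
 F_d(x,\nu;z)=\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}\kappa^{-d}\phi(\nu)
 \int_{-\infty}^\infty G^{\circ}_d(\kappa\nu+\sqrt{\sigma}\xi;z)\phi(\xi)\,\dd\xi .
\end{equation}
Here $\phi$ is the standard Gaussian density, and $G_d^\circ$ is an explicit pfaffian expression in elementary functions and error functions.
The excluded value $\sigma=-1/d$ is that of the monochromatic random wave.

The proof of (\ref{kmi}) starts from the joint eigenvalue density of the Hessian.
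Once $\nabla^2\mu$ is not a multiple of the identity, that density contains an integral over the orthogonal group, and the argument no longer applies.
In this paper we show that a formula of the same shape nevertheless holds.
For every smooth $\mu$, every $d$ and every $\sigma\in[-1/d,1/2)$,
\begin{equation}
\label{main}
\begin{aligned}
 F_d(x,\nu;z)={}&\Bigl(\frac{\gamma}{2\pi}\Bigr)^{d/2}\kappa^{-d}\,
 \phi(\nu-\mu(x))\,e^{-\Vert\nabla\mu(x)\Vert^2/(2\gamma)}\\
 &\times\int_{-\infty}^\infty G_d\bigl(A(x,\nu)+\sqrt{\sigma}\xi I_d;z\bigr)\phi(\xi)\,\dd\xi ,
\end{aligned}
\end{equation}
where
\begin{equation}
\label{Axnu}
 A(x,\nu)=\kappa\bigl\{\gamma^{-1}\nabla^2\mu(x)-(\nu-\mu(x))I_d\bigr\}.
\end{equation}
Up to an elementary factor, $G_d(A;z)$ is a single pfaffian of order $d+3$ or $d+4$.
Its entries are built from single and double integrals of elementary functions, so at most three integrations are nested, whatever the dimension.
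For $\mu=0$ the formula reduces to (\ref{kmi}) and extends it to $\sigma=-1/d$.

The same pfaffian handles anisotropic noise.
Suppose that the covariance is invariant only under a subgroup $O(d-k)$ with $k\le d-2$, and that $(\nabla X,\nabla^2X)$ is nondegenerate.
Then the outer integral has dimension $1+k(k+1)/2$, again independently of $d$.
In particular it is two-dimensional for axially symmetric fields with $d\ge3$.

A nonconstant mean is needed to compute the power of peak detection.
For this purpose Zhao, Cheng and Schwartzman \cite{ZCS} evaluated the expected number of local maxima of (\ref{model}) for $d=1$, and for $d=2,3$ when $\mu$ is a rotationally symmetric paraboloid.
Cheng, Yu and Cao \cite{CYC} obtained low-dimensional integrals for general means and covariances when $d=2$.
For nonconstant means, the new range is therefore $d\ge3$.
In the theory of disordered systems, Fyodorov \cite{F} counted critical points for $\mu(x)\propto\Vert x\Vert^2$.
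For positive definite quadratic $\mu$, Ben Arous, Bourgade and McKenna \cite{BBM} found the exponential growth rates, as $d\to\infty$, of the expected numbers of critical points and of minima.
We give the exact expectation in this model for each $d$ and each index.
For fields with isotropic increments, which are axially symmetric, the formulas of Xu, Yang and Zeng \cite{XYZ} are integrals whose dimension grows with $d$.

As in \cite{KMI}, we first treat a Hessian with GOE covariance and then pass to other covariances by a Weierstrass transform.
The first step uses a different mechanism.
Instead of integrating over the $d$ eigenvalues, we integrate over $d+3$ dual variables, which see the mean matrix only through the inverse square root of its characteristic polynomial.
Such dual integrals are known from negative moments of characteristic polynomials \cite{FK,Des}, and Wirtz and Guhr \cite{WG} used a duality to obtain a pfaffian for the smallest eigenvalue of a real correlated Wishart matrix.
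For the extreme indices $m=0,d$, our identity is a duality of this familiar type.
The main work is to reach the intermediate indices.
We do so with a differential equation, obtained by integration by parts in the manner of Kaneko \cite{Kan}, and an induction on $d$.

Section \ref{sec:pre} collects the facts we need on the Kac--Rice formula, Hessians and pfaffians.
Section \ref{sec:main} contains the formula for $G_d$ (Theorem \ref{thm:G}), the main theorem (Theorem \ref{thm:main}) and examples.
A limit used in the induction is proved in the Appendix.

\section{Preliminary}
\label{sec:pre}

Let $\Sym_d$ be the space of real symmetric $d\times d$ matrices with the inner product $\tr(HH')$, and let $\Sym_d^{\C}=\Sym_d+\ii\Sym_d$, where $\ii=\sqrt{-1}$.
For matrices, $\Vert\cdot\Vert$ is the operator norm and $\re$ is the entrywise real part.
For $H\in\Sym_d$ with eigenvalues $\lambda_1\le\cdots\le\lambda_d$, put
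\[
 \psi_m(H)=|\det H|\,\1\{\ind(H)=m\}
 =\prod_{j\le m}\max(-\lambda_j,0)\prod_{j>m}\max(\lambda_j,0).
\]
Each $\lambda_j$ is a Lipschitz function of $H$.
Hence $\psi_m$ is locally Lipschitz, and both $\psi_m$ and its gradient grow at most polynomially.
By Sylvester's law of inertia,
\begin{equation}
\label{congruence}
 \psi_m(T^\top HT)=(\det T)^2\psi_m(H)\qquad\text{for invertible real }T .
\end{equation}

\subsection{The Kac--Rice formula and standing assumptions}
\label{subsec:kr}

We always assume that $X$ is a Gaussian field on an open subset of $\R^d$ with $C^2$ sample paths, that $(X(x),\nabla X(x))$ has a density $\varpi_x$ for each $x$, and that almost surely $X$ has no degenerate critical point.
The last condition is automatic for $C^3$ sample paths \cite[Proposition 6.5]{AW}.

\begin{proposition}[{\cite[Theorems 6.2 and 6.4]{AW}}]
Under these assumptions, (\ref{fm}) holds with
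\begin{equation}
\label{kr}
 f_{m,d}(x,\nu)=\varpi_x(\nu,0)\,\E\bigl[\psi_m(\nabla^2X(x))\mid X(x)=\nu,\ \nabla X(x)=0\bigr].
\end{equation}
\end{proposition}

The conditional law in (\ref{kr}) is the Gaussian law given by regression.
We denote its mean by $M(x,\nu)\in\Sym_d$, and its covariance operator on $\Sym_d$ by $\Sigma_x$.
The latter depends neither on $\nu$ nor on the mean of $X$.

\subsection{GOE matrices with a mean}

A GOE matrix $B$ is a standard Gaussian vector of $\Sym_d$, so its density is proportional to $e^{-\tr B^2/2}$.
For $A\in\Sym_d$ let
\begin{equation}
\label{g}
\begin{aligned}
 g_{m,d}(A)&=\E[\psi_m(A+B)]=e^{-\tr A^2/2}\,\E\bigl[\psi_m(B)e^{\tr AB}\bigr],\\
 G_d(A;z)&=\sum_{m=0}^d g_{m,d}(A)z^m .
\end{aligned}
\end{equation}
The second expression for $g_{m,d}$ extends it to an entire function on $\Sym_d^\C$.
We set $g_{0,0}=1$.
The function in (\ref{kmi}) is, by its definition in \cite{KMI}, $G_d^\circ(c;z)=G_d(-cI_d;z)$.

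We use three simple properties.
First, $g_{m,d}(-A)=g_{d-m,d}(A)$.
Second, $g_{0,d},\ldots,g_{d,d}$ are linearly independent, because $t^{-d}g_{m,d}(tA)\to\psi_m(A)$ as $t\to+\infty$ for $A\in\Sym_d$.
Third, for $\tilde A\in\Sym_{d-1}$,
\begin{equation}
\label{glimit}
 \lim_{a\to+\infty}a^{-1}g_{m,d}\bigl(\diag(\tilde A,a)\bigr)
 =\begin{cases} g_{m,d-1}(\tilde A) & (m\le d-1),\\ 0 & (m=d).\end{cases}
\end{equation}
This follows from (\ref{congruence}) with $T=\diag(I_{d-1},a^{-1/2})$ and dominated convergence.

\subsection{Conditional Hessians as random matrices}
\label{subsec:hessian}

We shall meet covariance operators on $\Sym_d$ of the form
\begin{equation}
\label{lowrank}
 H\longmapsto H+\sum_{l=1}^r\tau_l\tr(E_lH)E_l ,
\end{equation}
where $E_1,\ldots,E_r\in\Sym_d$ are orthonormal, $\tau_l\ge-1$, and at most one $\tau_l$ equals $-1$.

In the model (\ref{model}) one has $\nabla^2Z=(\gamma/\kappa)(B_\sigma-\kappa ZI_d)$ at each point, where $Z$, $\nabla Z\sim\mathcal N(0,\gamma I_d)$ and $B_\sigma$ are independent, and $B_\sigma$ is centered with covariance operator $H\mapsto H+\sigma\tr(H)I_d$; see \cite[Section 2.2]{KMI}.
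Thus, given $X(x)=\nu$ and $\nabla X(x)=0$,
\begin{equation}
\label{hessian}
 \nabla^2X(x)=\frac{\gamma}{\kappa}\bigl(A(x,\nu)+B_\sigma\bigr).
\end{equation}
The covariance of $B_\sigma$ is (\ref{lowrank}) with $r=1$, $E_1=I_d/\sqrt d$ and $\tau_1=d\sigma$.

For a general field, call $\Sigma_x$ \textit{$O(d-k)$-invariant} if there is a $k$-dimensional subspace such that $\Sigma_x$ commutes with $H\mapsto Q^\top HQ$ for every orthogonal $Q$ fixing that subspace pointwise.
This holds when the covariance function of $X$ is invariant under the corresponding maps $y\mapsto x+Q(y-x)$.
The subspace may depend on $x$.
Examples with $k=1$ are space-time fields that are isotropic in space, and fields with isotropic increments pinned at the origin.

\begin{lemma}
\label{lem:normal}
Suppose that $(\nabla X(x),\nabla^2X(x))$ is nondegenerate in $\R^d\times\Sym_d$, and that $\Sigma_x$ is $O(d-k)$-invariant with $0\le k\le d-2$.
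Then there is an invertible matrix $T$ such that the conditional covariance of $T^\top\nabla^2X(x)T$ has the form (\ref{lowrank}) with $r=1+k(k+1)/2$.
\end{lemma}

\begin{proof}
The Hessian is nondegenerate given $\nabla X(x)$, and conditioning on one more scalar lowers the rank by at most one.
So $\dim\ker\Sigma_x\le1$.
After a rotation, which we absorb in $T$, the fixed subspace is spanned by the last $k$ coordinates.
Write the centered conditional Hessian as
\[
 \begin{pmatrix}H_0+\eta I_{d-k}&Y\\ Y^\top&H_1\end{pmatrix},\qquad \tr H_0=0 .
\]
The group $O(d-k)$ acts on $H_0$ by the traceless symmetric representation, on each column of $Y$ by the standard representation, and trivially on $(\eta,H_1)$.
The first two are absolutely irreducible, inequivalent, and of dimension at least two.
By Schur's lemma, $H_0$, $Y$ and $(\eta,H_1)$ are independent, the covariance of $H_0$ is a scalar $\alpha$, and the rows of $Y$ are independent with a common covariance $\Lambda/2$.
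Since $\dim\ker\Sigma_x\le1$, we have $\alpha>0$ and $\Lambda$ is positive definite.

Take $T=\diag(\alpha^{-1/4}I_{d-k},\alpha^{1/4}\Lambda^{-1/2})$.
It replaces $H_0$ by $\alpha^{-1/2}H_0$ and $Y$ by $Y\Lambda^{-1/2}$, which are distributed as in the GOE.
The new covariance is therefore the identity on the orthogonal complement of the $r$-dimensional space of matrices $\diag(\eta I_{d-k},H_1)$.
Let $E_l$ be orthonormal eigenvectors in that space, with eigenvalues $1+\tau_l$.
\end{proof}

\subsection{Pfaffians and ordered integrals}
\label{subsec:pf}

We work in the exterior algebra of $\C^n$, with basis vectors $e_0,\ldots,e_{n-1}$.
Associate with a skew-symmetric matrix $V=(v_{jl})$ the $2$-vector $\Omega_V=\sum_{j<l}v_{jl}\,e_j\wedge e_l$.
For $w\in\C^n$, the coefficient of $e_0\wedge\cdots\wedge e_{n-1}$ in $(1+w)\wedge\exp\Omega_V$ is
\begin{equation}
\label{pfdef}
 \pf(V,w):=\begin{cases}\pf V & (n\text{ even}),\\[1mm]
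 \pf\begin{pmatrix}V&w\\-w^\top&0\end{pmatrix} & (n\text{ odd}).\end{cases}
\end{equation}

Let $\Gamma$ be an oriented curve in $\C$, and write $u\prec u'$ when $u$ precedes $u'$ on it.
For an absolutely integrable function $\omega:\Gamma\to\C^n$, put
\[
 S_\Gamma(\omega)=1+\sum_{j=1}^n\int_{u_1\prec\cdots\prec u_j}\omega(u_1)\wedge\cdots\wedge\omega(u_j)\,\dd u_1\cdots\dd u_j .
\]
De Bruijn's theorem \cite{dB}, in the exterior form used in \cite[Appendix A.1]{KMI}, states that
\begin{equation}
\label{debruijn}
 S_\Gamma(\omega)=(1+b)\wedge\exp\Omega,\qquad
 b=\int_\Gamma\omega(u)\,\dd u,\quad \Omega=\int_{u\prec u'}\omega(u)\wedge\omega(u')\,\dd u\,\dd u' .
\end{equation}
Indeed, as functions of the end point of $\Gamma$, both sides solve $S'=S\wedge\omega$ with initial value $1$.
If $\Gamma$ consists of $\Gamma'$ followed by $\Gamma''$, splitting the domain of integration gives Chen's identity \cite{Chen}
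\begin{equation}
\label{chen}
 S_\Gamma(\omega)=S_{\Gamma'}(\omega)\wedge S_{\Gamma''}(\omega).
\end{equation}
Finally, $\Omega=\int_\Gamma W\wedge\omega\,\dd u$, where $W$ is the primitive of $\omega$ vanishing at the start of $\Gamma$.
So if $\omega$ is holomorphic in a simply connected domain, Cauchy's theorem applies to $b$ and $\Omega$, and deforming $\Gamma$ does not change $S_\Gamma(\omega)$.
Our curves run from $\re u=-\infty$ to $\re u=+\infty$ in a horizontal strip where $\omega$ has Gaussian decay, so their ends may also be moved vertically.

\section{Main results}
\label{sec:main}

Section \ref{subsec:G} evaluates $G_d(A;z)$ for every complex symmetric $A$.
Section \ref{subsec:W} converts this into formulas for $F_d$.
The last two subsections give examples.

\subsection{A pfaffian for the GOE with a mean}
\label{subsec:G}

From now on $n=d+3$.
Let $A\in\Sym_d^\C$ have eigenvalues $a_1,\ldots,a_d$, choose $L>\Vert\re A\Vert$, and let $\Gamma_L=\R-\ii L$, oriented from left to right.
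A unit eigenvector $y$ for $a_j$ gives $\re a_j=y^*(\re A)y$.
Hence $\re(\ii u\mp a_j)>0$ on $\Gamma_L$, and we may define, with principal square roots,
\[
 h_\pm(u)=e^{-u^2/2}\prod_{j=1}^d(\ii u\mp a_j)^{-1/2}.
\]
Equivalently, by analytic continuation from real $A$ and real $\ii u$,
\begin{equation}
\label{gauss}
 h_\pm(u)=\pi^{-d/2}e^{-u^2/2}\int_{\R^d}e^{-\ii u\Vert y\Vert^2\pm y^\top Ay}\,\dd y .
\end{equation}
Let $p=(p_0,\ldots,p_{n-1})^\top$, where $p_j$ is any monic polynomial of degree $j$, and put
\[
 \omega_\pm(u)=h_\pm(u)\,p(\pm u).
\]

For $0\le q\le n$, let $\epsilon_j=+1$ for $j\le n-q$ and $\epsilon_j=-1$ for $j>n-q$.
With $\Delta(y_1,y_2,\ldots)=\prod_{j<l}(y_l-y_j)$, define the dual integral
\begin{equation}
\label{J}
\begin{aligned}
 J_{q,d}(A)=\int{}&\Delta(u_1,\ldots,u_{n-q})\,\Delta(u_{n-q+1},\ldots,u_n)\\
 &\times\prod_{j\le n-q<l}(\ii u_j+\ii u_l)\prod_{j=1}^nh_{\epsilon_j}(u_j)\,\dd u_j ,
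\end{aligned}
\end{equation}
taken over $u_1\prec\cdots\prec u_{n-q}$ and $u_{n-q+1}\prec\cdots\prec u_n$ on $\Gamma_L$.
Exchanging the two groups of variables gives $J_{q,d}(-A)=J_{n-q,d}(A)$.

The polynomial in (\ref{J}), multiplied by $(-1)^{q(q-1)/2}\ii^{q(n-q)}=\ii^{q(n-1)}$, is the Vandermonde determinant $\Delta(\epsilon_1u_1,\ldots,\epsilon_nu_n)$.
Therefore, with $\zeta=(-\ii)^{d+2}z$,
\begin{equation}
\label{JS}
 \sum_{q=0}^nJ_{q,d}(A)z^q
 =\text{the coefficient of }e_0\wedge\cdots\wedge e_{n-1}\text{ in }S_{\Gamma_L}(\omega_+)\wedge S_{\Gamma_L}(\zeta\omega_-).
\end{equation}
By Section \ref{subsec:pf}, $J_{q,d}(A)$ does not depend on $L$.
It is thus an entire function of $A$.

\begin{lemma}
\label{lem:span}
Let $d\ge1$.
There are constants $c_{q,m}$, depending on $d$, such that
\begin{equation}
\label{span}
 J_{q,d}(A)=e^{\tr A^2/2}\sum_{m=0}^dc_{q,m}\,g_{m,d}(A)\qquad\text{for all }A\in\Sym_d^\C .
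\end{equation}
\end{lemma}

\begin{proof}
Fix $L>0$ and write $J=J_{q,d}$.
Both sides of (\ref{span}) are entire, so it suffices to consider $\Vert\re A\Vert<L$.

\textit{Step 1: a differential equation.}
Let $\partial=(\partial_{\alpha\beta})$ be the symmetric matrix of operators $\partial_{\alpha\beta}=\frac12(1+\delta_{\alpha\beta})\partial/\partial A_{\alpha\beta}$, so that $\partial e^{\tr AH}=He^{\tr AH}$ for $H\in\Sym_d$.
Products such as $\partial^2$ and $\partial R$ below are matrix products.
Put $s_j=\epsilon_j\ii u_j$ and $R_j=(s_jI_d-A)^{-1}$.
The $R_j$ commute, and their norms are at most $(L-\Vert\re A\Vert)^{-1}$.
Up to a constant, the integrand of (\ref{J}) is
\[
 \Pi=\Delta(s_1,\ldots,s_n)\prod_{j=1}^ne^{s_j^2/2}\det\bigl(\epsilon_j(s_jI_d-A)\bigr)^{-1/2}.
\]
Write $\langle f\rangle$ for the integral (\ref{J}) with an extra factor $f$ inserted.
We have $\partial\Pi=\frac12\Pi\sum_jR_j$ and $\partial R_j=\frac12(R_j^2+R_j\tr R_j)$.
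Hence
\begin{equation}
\label{dJ}
 \partial J=\frac12\Bigl\langle\sum_jR_j\Bigr\rangle,\qquad
 \partial^2J=\frac12\Bigl\langle\sum_j\bigl(R_j^2+\tfrac12R_j\tr R_j\bigr)+\sum_{j<l}R_jR_l\Bigr\rangle .
\end{equation}
For each $j$, the derivative of $R_j\Pi$ with respect to $s_j$ integrates to zero.
This is because $\Pi$ vanishes when two variables of the same group meet, and has Gaussian decay at infinity.
Summing over $j$,
\[
 \Bigl\langle\sum_j\bigl(s_jR_j-R_j^2-\tfrac12R_j\tr R_j\bigr)+\sum_{j<l}\frac{R_j-R_l}{s_j-s_l}\Bigr\rangle=0 .
\]
Now $s_jR_j=I_d+AR_j$ and $R_j-R_l=-(s_j-s_l)R_jR_l$.
Comparison with (\ref{dJ}) yields
\begin{equation}
\label{pde}
 \partial^2J=A\,\partial J+\frac n2\,J\,I_d .
\end{equation}

\textit{Step 2: $J$ is a Laplace transform.}
Insert (\ref{gauss}) in (\ref{J}) and integrate over the $u_j$ first.
This gives
\[
 J(A)=\int_{(\R^d)^n}e^{\tr AH(y)}\rho_0(y)\,\dd y,\qquad H(y)=\sum_{j=1}^n\epsilon_jy_jy_j^\top ,
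\]
where $\rho_0$ does not depend on $A$ and $|\rho_0(y)|\le\mathrm{const}\cdot e^{-L\sum_j\Vert y_j\Vert^2}$.
Let $\rho$ be the image of $\rho_0(y)\,\dd y$ under $y\mapsto H(y)$.
It is a complex measure on $\Sym_d$ with moments of all orders, and $J(A)=\int e^{\tr AH}\rho(\dd H)$.
Since $n\ge d$, the polynomial $\det H(y)$ is not identically zero.
Hence $|\rho|$ gives no mass to the singular matrices.

\textit{Step 3: identification of $\rho$.}
By (\ref{pde}),
\[
 \int\Bigl(H^2-AH-\frac n2I_d\Bigr)e^{\tr AH}\rho(\dd H)=0 .
\]
Let $\partial$ now act on $H$, so that $Ae^{\tr AH}=\partial e^{\tr AH}$.
Take $A\in\ii\Sym_d$ and use the injectivity of the Fourier transform.
In the sense of distributions,
\[
 H^2\rho+\partial(H\rho)-\frac n2\rho I_d=0 .
\]
We have $\partial(H\rho)=(\partial\rho)H+\frac{d+1}2\rho I_d$ and $n=d+3$.
So $(\partial\rho)H=(I_d-H^2)\rho$, and on the set of nonsingular matrices
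\[
 \partial\rho=(H^{-1}-H)\rho=\rho\;\partial\log\bigl(|\det H|\,e^{-\tr H^2/2}\bigr).
\]
The distribution $|\det H|^{-1}e^{\tr H^2/2}\rho$ therefore has zero gradient on that set.
The nonsingular matrices of index $m$ form a connected open set, so it is constant on each of these.
Together with Step 2, this shows that $\rho$ is a linear combination of the measures $\psi_m(H)e^{-\tr H^2/2}\dd H$.
Now (\ref{span}) follows from (\ref{g}).
\end{proof}

To find the constants, we send one eigenvalue of $A$ to infinity.
The proof of the next lemma is in the Appendix.

\begin{lemma}
\label{lem:limit}
For $d\ge1$ and $\tilde A\in\Sym_{d-1}$,
\[
 \lim_{a\to+\infty}a^{-1}e^{-a^2/2}J_{q,d}\bigl(\diag(\tilde A,a)\bigr)
 =\begin{cases}2\sqrt\pi\,J_{q,d-1}(\tilde A)&(q\le d+2),\\0&(q=d+3).\end{cases}
\]
\end{lemma}

\begin{theorem}
\label{thm:G}
Let $A\in\Sym_d^\C$, $L>\Vert\re A\Vert$ and $\zeta=(-\ii)^{d+2}z$.
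Define, by integration along $\Gamma_L$,
\[
 w^\pm=\int\omega_\pm(u)\,\dd u,\qquad
 V^\pm=\int_{u\prec u'}\bigl(\omega_\pm(u)\omega_\pm(u')^\top-\omega_\pm(u')\omega_\pm(u)^\top\bigr)\,\dd u\,\dd u',
\]
and put
\[
 V=V^++\zeta\bigl(w^+(w^-)^\top-w^-(w^+)^\top\bigr)+\zeta^2V^-,\qquad w=w^++\zeta w^- .
\]
Then, in the notation (\ref{pfdef}) with $n=d+3$,
\begin{equation}
\label{Gpf}
 G_d(A;z)=\frac{e^{-\tr A^2/2}}{K_d}\,\frac{\pf(V,w)}{(1-z)^2(1+z)},\qquad K_d=\sqrt2\,\pi\,(2\sqrt\pi)^d .
\end{equation}
The quotient is a polynomial in $z$, and is understood as such at $z=\pm1$.
\end{theorem}

\begin{proof}
For vectors $b,b'$ we have $(1+b)\wedge(1+b')=(1+b+b')\wedge\exp(b\wedge b')$.
So (\ref{debruijn}) gives $S_{\Gamma_L}(\omega_+)\wedge S_{\Gamma_L}(\zeta\omega_-)=(1+w)\wedge\exp\Omega_V$, and (\ref{JS}) becomes
\[
 \pf(V,w)=\sum_{q=0}^nJ_{q,d}(A)z^q .
\]
Write $(1-z)^2(1+z)=\sum_{j\in\mathbb Z}\theta_jz^j$.
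Thus $(\theta_0,\theta_1,\theta_2,\theta_3)=(1,-1,-1,1)$, all other $\theta_j$ vanish, and $\theta_j=\theta_{3-j}$.
It remains to prove
\begin{equation}
\label{claim}
 J_{q,d}(A)=K_d\,e^{\tr A^2/2}\sum_{m=0}^d\theta_{q-m}\,g_{m,d}(A),\qquad 0\le q\le d+3 .
\end{equation}
We use induction on $d$.

For $d=0$ we have $h_\pm(u)=e^{-u^2/2}$, and the contour can be moved to $\R$.
The integral of $\Delta(u_1,\ldots,u_N)e^{-\sum u_j^2/2}$ over $u_1<\cdots<u_N$ is the GOE normalizing constant, which equals $2\sqrt\pi$ for $N=2$ and $\sqrt2\pi$ for $N=3$.
Hence $J_{0,0}=J_{3,0}=K_0$.
With a $2\times2$ GOE matrix $B$ and an independent $\xi\sim\mathcal N(0,1)$,
\[
 J_{1,0}=J_{2,0}=-2\sqrt\pi\sqrt{2\pi}\;\E[\det(B+\xi I_2)]=-2\sqrt\pi\sqrt{2\pi}\cdot\tfrac12=-K_0 .
\]

Let $d\ge1$.
Put $A=\diag(\tilde A,a)$ in (\ref{span}), divide by $ae^{a^2/2}$, and let $a\to+\infty$.
By (\ref{glimit}), Lemma \ref{lem:limit} and the induction hypothesis,
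\[
 \sum_{m=0}^{d-1}c_{q,m}\,g_{m,d-1}(\tilde A)=K_d\sum_{m=0}^{d-1}\theta_{q-m}\,g_{m,d-1}(\tilde A).
\]
This includes $q=d+3$, where the right-hand side is zero.
Linear independence gives $c_{q,m}=K_d\theta_{q-m}$ for $m\le d-1$.
Finally, the symmetries of $J_{q,d}$ and $g_{m,d}$ under $A\mapsto-A$ give
$c_{q,d}=c_{n-q,0}=K_d\theta_{d+3-q}=K_d\theta_{q-d}$.
This proves (\ref{claim}).
\end{proof}

A suitable choice of the polynomials $p_j$ makes many entries explicit, as the recurrences of \cite[Lemma 3.3]{KMI} do for constant mean.
We index the entries of $w^\pm$ and $V^\pm$ from $0$ to $d+2$.

\begin{lemma}
\label{lem:entries}
Suppose that $A$ has $\ell$ distinct eigenvalues, and let $\chi(u)$ be the product of $u+\ii a$ over these eigenvalues $a$.
Take $p_j(u)=u^j$ for $j\le\ell$, and for $j>\ell$ take
\[
 p_j(u)=u\chi_j(u)-\chi_j'(u)+\frac{\chi_j(u)}2\sum_{l=1}^d\frac1{u+\ii a_l},\qquad \chi_j(u)=u^{j-\ell-1}\chi(u).
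\]
Then, for $j>\ell$ and every $l$,
\begin{equation}
\label{entries}
 w_j^\pm=0,\qquad
 v^\pm_{lj}=\pm2\int_{\Gamma_L}\frac{p_l(\pm u)\chi_j(\pm u)}{\det(\ii uI_d\mp A)}\,e^{-u^2}\dd u ,
\end{equation}
and these integrals are finite expressions in elementary functions and $\erfc$.
\end{lemma}

\begin{proof}
Each $p_j$ is a monic polynomial of degree $j$.
For $j>\ell$, differentiation shows that $p_j(\pm u)h_\pm(u)=\mp\frac{\dd}{\dd u}\{\chi_j(\pm u)h_\pm(u)\}$.
Integrating out the variable that carries $p_j$ gives (\ref{entries}).
By partial fractions, the remaining integral is a combination of Gaussian moments and of derivatives with respect to $a$ of
\[
 \int_{\Gamma_L}\frac{e^{-u^2}}{\ii u-a}\,\dd u=\sqrt\pi\int_0^\infty e^{ay-y^2/4}\,\dd y=\pi e^{a^2}\erfc(-a)\qquad(\re a<L). \qedhere
\]
\end{proof}

\subsection{The Weierstrass transform up to the boundary}
\label{subsec:W}

The use of imaginary shifts to lower a variance is taken from \cite[Lemma 3.5]{KMI}.
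The next lemma shows that, because $\psi_m$ is locally Lipschitz, one variance may be lowered all the way to zero.
For $\tau<0$ we set $\sqrt\tau=\ii\sqrt{-\tau}$.

\begin{lemma}
\label{lem:W}
Let $H$ be a Gaussian vector of $\Sym_d$ with mean $M$ and covariance (\ref{lowrank}), where at most one $\tau_l$ equals $-1$.
Then
\[
 \E[\psi_m(H)]=\int_{\R^r}g_{m,d}\Bigl(M+\sum_{l=1}^r\sqrt{\tau_l}\,\xi_lE_l\Bigr)\prod_{l=1}^r\phi(\xi_l)\,\dd\xi_l ,
\]
and the integral converges absolutely.
\end{lemma}

\begin{proof}
Let $B^\perp$ be the projection of a GOE matrix onto the orthogonal complement of $E_1,\ldots,E_r$.
For $y\in\R^r$ put $f(y)=\E[\psi_m(M+B^\perp+\sum_ly_lE_l)]$.
This function is locally Lipschitz, and it and its gradient grow at most polynomially.
The expectation $\E[\psi_m(H)]$ is the average of $f$ over independent $y_l\sim\mathcal N(0,1+\tau_l)$.
Moreover,
\begin{equation}
\label{conv}
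 g_{m,d}\Bigl(M+\sum_l\eta_lE_l\Bigr)=\int_{\R^r}f(y)\prod_l\phi(y_l-\eta_l)\,\dd y
\end{equation}
for real $\eta$, and hence for all $\eta\in\C^r$.

For $\tau>-1$, the integral $\int\phi(y-\sqrt\tau\xi)\phi(\xi)\,\dd\xi$ is the density of $\mathcal N(0,1+\tau)$ at $y$.
Its integrand, multiplied by any polynomial in $y$, is absolutely integrable in $(y,\xi)$.
This is clear for $\tau\ge0$, and for $\tau<0$ the modulus of the integrand is $(2\pi)^{-1/2}\phi(y)e^{-(1+\tau)\xi^2/2}$.
If all $\tau_l>-1$, the lemma now follows from (\ref{conv}) and Fubini's theorem.

Suppose that $\tau_1=-1$.
Then $\phi(y_1-\ii\xi_1)\phi(\xi_1)=(2\pi)^{-1/2}\phi(y_1)e^{\ii y_1\xi_1}$.
Fix $y'=(y_2,\ldots,y_r)$ and let $f_{y'}(y_1)=f(y_1,y')\phi(y_1)$.
The integration over $y_1$ produces the Fourier transform
\[
 \hat f_{y'}(\xi_1)=(2\pi)^{-1/2}\int f_{y'}(y_1)e^{\ii y_1\xi_1}\,\dd y_1 .
\]
By the Cauchy--Schwarz inequality and Plancherel's theorem,
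\[
 \int|\hat f_{y'}(\xi_1)|\,\dd\xi_1\le\sqrt\pi\,\bigl(\Vert f_{y'}\Vert_{L^2}^2+\Vert f_{y'}'\Vert_{L^2}^2\bigr)^{1/2},
\]
and the right-hand side grows at most polynomially in $y'$.
This proves absolute convergence and allows us to integrate over $\xi_1$ next.
Fourier inversion gives $\int\hat f_{y'}\,\dd\xi_1=\sqrt{2\pi}f_{y'}(0)=f(0,y')$.
The other variables are treated as before.
\end{proof}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Let $X$ satisfy the assumptions of Section \ref{subsec:kr}, and let $G_d$ be given by the pfaffian formula (\ref{Gpf}).
\begin{enumerate}
\item[(i)]
In the model (\ref{model}), formula (\ref{main}) with (\ref{Axnu}) holds for every $d\ge1$, every $C^2$ mean $\mu$ and every $\sigma\in[-1/d,1/2)$.
\item[(ii)]
Let $X$ have any $C^2$ mean.
Suppose that at the point $x$ the pair $(\nabla X(x),\nabla^2X(x))$ is nondegenerate and $\Sigma_x$ is $O(d-k)$-invariant, where $0\le k\le d-2$.
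With $r=1+k(k+1)/2$, and $T$, $E_l$, $\tau_l$ as constructed in Lemma \ref{lem:normal},
\[
 F_d(x,\nu;z)=\frac{\varpi_x(\nu,0)}{(\det T)^2}\int_{\R^r}
 G_d\Bigl(T^\top M(x,\nu)T+\sum_{l=1}^r\sqrt{\tau_l}\,\xi_lE_l;\,z\Bigr)\prod_{l=1}^r\phi(\xi_l)\,\dd\xi_l .
\]
\end{enumerate}
Both integrals converge absolutely for all $\nu\in\R$ and $z\in\C$.
\end{theorem}

\begin{proof}
In case (i), $\varpi_x(\nu,0)=(2\pi\gamma)^{-d/2}\phi(\nu-\mu(x))e^{-\Vert\nabla\mu(x)\Vert^2/(2\gamma)}$.
By (\ref{hessian}), the expectation in (\ref{kr}) is $(\gamma/\kappa)^d\,\E[\psi_m(A(x,\nu)+B_\sigma)]$.
Apply Lemma \ref{lem:W} with $r=1$ and $\sqrt{\tau_1}E_1=\sqrt\sigma I_d$, multiply by $z^m$, and sum over $m$.

In case (ii), (\ref{congruence}) gives $\psi_m(\nabla^2X)=(\det T)^{-2}\psi_m(T^\top\nabla^2X\,T)$.
Insert this in (\ref{kr}) and apply Lemmas \ref{lem:normal} and \ref{lem:W}.
\end{proof}

\begin{remark}
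For $\mu=0$ we have $A(x,\nu)=-\kappa\nu I_d$, and the substitution $\xi\mapsto-\xi$ turns (\ref{main}) into (\ref{kmi}).
Thus (\ref{kmi}) is valid at $\sigma=-1/d$ as an absolutely convergent integral.
The limit $\sigma\downarrow-1/d$ taken in \cite[Remark 3.9]{KMI} is not needed.
\end{remark}

\begin{remark}
For a general mean we do not reduce every entry of the pfaffian to error functions.
If $\nabla^2\mu(x)$ has $\ell$ distinct eigenvalues, Lemma \ref{lem:entries} leaves $\ell+1$ single and $\ell(\ell+1)/2$ double integrals for each sign in the integrand of (\ref{main}).
A radial signal of any profile has $\ell\le2$, so these numbers are then at most three in every dimension.
\end{remark}

\subsection{$G_d(A;z)$ for $d=1,2$}

We illustrate (\ref{Gpf}) in two cases where the answer is known, using the polynomials of Lemma \ref{lem:entries}.

For $d=1$ and $A=(a)$ we have $\zeta=\ii z$, $v_{03}=v_{12}=0$ and
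\[
 (v_{02},v_{13},v_{23})=\sqrt\pi\,(1-z^2)\,(-2\ii,-\ii,a).
\]
With $\Phi$ the standard Gaussian distribution function, the remaining entry is
\[
 v_{01}=2\sqrt2\,\pi e^{a^2/2}\bigl(\Phi(a)-z+z^2\Phi(-a)\bigr).
\]
Inserting $\pf V=v_{01}v_{23}-v_{02}v_{13}$ in (\ref{Gpf}) gives
\[
 G_1(a;z)=\phi(a)+a\Phi(a)+z\bigl(\phi(a)-a\Phi(-a)\bigr).
\]

For $d=2$ and $A=0$ we have $\zeta=z$, $p=(1,u,u^2,u^3-u,u^4-2u^2)^\top$ and
\begin{gather*}
 w=\bigl(\pi(1+z),\,-\ii\sqrt{2\pi}(1-z),\,0,0,0\bigr)^\top,\qquad v_{02}=-2\pi\ii(1+z^2),\\
 (v_{03},v_{12},v_{14},v_{23},v_{34})=-\sqrt\pi\,(1-z^2)\bigl(2,2,1,1,\tfrac12\bigr),\qquad v_{04}=v_{13}=v_{24}=0 .
\end{gather*}
Hence
\begin{align*}
 \pf(V,w)&=w_0(v_{12}v_{34}+v_{14}v_{23})-w_1v_{02}v_{34}\\
 &=\pi^2(1-z)^2(1+z)\bigl\{(2-\sqrt2)(1+z^2)+4z\bigr\},
\end{align*}
and $K_2=4\sqrt2\pi^2$ gives $G_2(0;z)=\frac{\sqrt2-1}{4}(1+z^2)+\frac{z}{\sqrt2}$.
Both results agree with \cite[Section 3.3]{KMI}.

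\subsection{An anisotropic well}

The following is an exact count for the model of \cite[Section 2.2]{BBM}.
The quadratic form need not be definite.

\begin{corollary}
In the model (\ref{model}), under the assumptions of Section \ref{subsec:kr}, let $\mu(x)=\frac12x^\top Dx$ with $D\in\Sym_d$ invertible.
Let $N_m$ be the number of critical points of index $m$ in $\R^d$.
Then
\[
 \sum_{m=0}^d\E[N_m]z^m=\frac{(\gamma/\kappa)^d}{|\det D|}\int_{-\infty}^\infty
 G_d\Bigl(\frac\kappa\gamma D+\frac{\xi}{\sqrt2}I_d;\,z\Bigr)\phi(\xi)\,\dd\xi .
\]
\end{corollary}

\begin{proof}
The gradient and the Hessian at a point are independent, and the law of the Hessian does not depend on the point.
The density of $\nabla X(x)$ at $0$ is $(2\pi\gamma)^{-d/2}e^{-\Vert Dx\Vert^2/(2\gamma)}$, whose integral over $x$ is $|\det D|^{-1}$.
Integrating (\ref{kr}) over $\nu$ and $x$ therefore gives $\E[N_m]=|\det D|^{-1}\E[\psi_m(D+\nabla^2Z)]$.
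By Section \ref{subsec:hessian} and $\sigma+\kappa^2=\frac12$, the matrix $(\kappa/\gamma)\nabla^2Z$ has covariance $H\mapsto H+\frac12\tr(H)I_d$.
Now apply Lemma \ref{lem:W}.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:limit}}

Fix $L>\Vert\tilde A\Vert$, let $a>2L+1$, and put $A=\diag(\tilde A,a)$.
Denote by $\tilde h_\pm$ the weights of $\tilde A$, so that $h_\pm(u)=\tilde h_\pm(u)(\ii u\mp a)^{-1/2}$.
We compute $J_{q,d}(A)$ from (\ref{JS}), starting on a line $\Gamma_{L'}$ with $L'>a$.
The contours of the two factors can be deformed separately.

\subsection{Deformation of the contours}

The weight $h_-$ is holomorphic in the half-plane $\re(\ii u)>\Vert\tilde A\Vert$, so its contour can be moved to $\Gamma_L$.

The weight $h_+$ is holomorphic in the same half-plane slit along $\ii u\in(\Vert\tilde A\Vert,a]$, and its singularity at the tip of the slit is integrable.
Let $\Gamma'$ and $\Gamma''$ be the left and right halves of $\Gamma_L$.
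We deform $\Gamma_{L'}$ into the curve that runs along $\Gamma'$, follows one side of the slit from $-\ii L$ to $-\ii a$, returns on the other side, and continues along $\Gamma''$.
Put
\[
 \omega(u)=p(u)\,\tilde h_+(u)\,(a-\ii u)^{-1/2}.
\]
Comparing the principal branches, $\omega_+=\ii\omega$ on the first two pieces and $\omega_+=-\ii\omega$ on the last two.

On the slit write $u=-\ii s$.
Each of its two sides contributes the same vector
\[
 b=\int_L^a\omega(-\ii s)\,\dd s=\int_L^a\frac{e^{s^2/2}\,p(-\ii s)}{\sqrt{(a-s)\det(sI_{d-1}-\tilde A)}}\,\dd s
\]
to (\ref{debruijn}), because the integrand and the direction both change sign.
The points are visited in opposite orders, so the two $2$-vectors are $\Omega$ and $-\Omega$ for some $\Omega$.
By (\ref{chen}), the slit as a whole contributes
\[
 (1+b)\wedge\exp\Omega\wedge(1+b)\wedge\exp(-\Omega)=1+2b .
\]
Since $S_{\Gamma'}(\ii\omega)\wedge b=b\wedge S_{\Gamma'}(-\ii\omega)$, we obtain
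\begin{equation}
\label{split}
 S_{\Gamma_{L'}}(\omega_+)=S_{\Gamma'}(\ii\omega)\wedge S_{\Gamma''}(-\ii\omega)+2\,b\wedge S_{\Gamma_L}(-\ii\omega).
\end{equation}

On $\Gamma_L$ we have $|a\mp\ii u|\ge1$.
The first term of (\ref{split}) therefore contributes $O(1)$ to $J_{q,d}(A)$ as $a\to+\infty$.
If $q=n$, only the component of degree zero of (\ref{split}) is used.
Then $J_{n,d}(A)=O(1)$, and the lemma follows in this case.

Let $q\le n-1$.
The second term of (\ref{split}) contributes an integral with the polynomial of (\ref{J}), in which $u_1=-\ii s$ lies on the slit and the other variables lie on $\Gamma_L$.
Compare it with the integrand of $J_{q,d-1}(\tilde A)$ in the variables $u_2,\ldots,u_n$.
A variable of the first group carries the extra factor
\[
 -\ii\,(u_j+\ii s)(a-\ii u_j)^{-1/2}=(s-\ii u_j)(a-\ii u_j)^{-1/2},
\]
and a variable of the second group carries $(s+\ii u_j)(a+\ii u_j)^{-1/2}$.
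Write $s_j=\epsilon_j\ii u_j$, and let $\langle f\rangle$ now denote the integral $J_{q,d-1}(\tilde A)$ along $\Gamma_L$ with the factor $f$ inserted.
Then
\begin{equation}
\label{laplace}
 J_{q,d}(A)=2\int_L^a\frac{e^{s^2/2}}{\sqrt{a-s}}\,\langle\Theta\rangle\,\dd s+O(1),\qquad
 \Theta=\frac1{\sqrt{\det(sI_{d-1}-\tilde A)}}\prod_{j=2}^n\frac{s-s_j}{\sqrt{a-s_j}} .
\end{equation}

\subsection{The limit $a\to+\infty$}

Substituting $s=a-y/a$ in (\ref{laplace}) gives
\[
 a^{-1}e^{-a^2/2}J_{q,d}(A)=2\int_0^{a(a-L)}y^{-1/2}\,e^{-y+y^2/(2a^2)}\,\bigl\langle a^{-3/2}\Theta\bigr\rangle\,\dd y+o(1).
\]
The product in $\Theta$ has $d+2$ factors and the determinant has degree $d-1$.
Hence $a^{-3/2}\Theta\to1$ for fixed $y$ and $u_2,\ldots,u_n$.

For $L\le s\le a$ we have, with a constant $c$ independent of $a$,
\[
 \det(sI_{d-1}-\tilde A)^{-1/2}\le c\,s^{-(d-1)/2},\qquad |s-s_j|\le c\,s(1+|u_j|),\qquad |a-s_j|\ge a/2 .
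\]
So $a^{-3/2}|\Theta|$ is bounded by a constant multiple of $\prod_j(1+|u_j|)$.
Also $e^{-y+y^2/(2a^2)}\le e^{-y/2}$, because $y\le a^2$.
By dominated convergence, the limit is
\[
 2\int_0^\infty y^{-1/2}e^{-y}\,\dd y\;\langle1\rangle=2\sqrt\pi\,J_{q,d-1}(\tilde A).
\]
This proves the lemma. \qed

\begin{thebibliography}{99}

\bibitem{AD}
J.-M. Aza\"is and C. Delmas.
Mean number and correlation function of critical points of isotropic Gaussian fields and some results on GOE random matrices.
arXiv:1911.02300.

\bibitem{AW}
J.-M. Aza\"is and M. Wschebor.
\textit{Level Sets and Extrema of Random Processes and Fields}.
Wiley, 2009.

\bibitem{BBM}
G. Ben Arous, P. Bourgade, and B. McKenna.
Landscape complexity beyond invariance and the elastic manifold.
arXiv:2105.05051.

\bibitem{Chen}
K.-T. Chen.
Iterated path integrals.
\textit{Bull. Amer. Math. Soc.}, 83:831--879, 1977.

\bibitem{CS}
D. Cheng and A. Schwartzman.
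Expected number and height distribution of critical points of smooth isotropic Gaussian random fields.
\textit{Bernoulli}, 24:3422--3446, 2018.

\bibitem{CYC}
D. Cheng, Z. Yu, and G. Cao.
Peak intensities of general Gaussian fields on Riemannian surfaces: trace reduction, singular jet laws, and stability.
arXiv:2611.39175.

\bibitem{dB}
N. G. de Bruijn.
On some multiple integrals involving determinants.
\textit{J. Indian Math. Soc.}, 19:133--151, 1955.

\bibitem{Des}
P. Desrosiers.
Duality in random matrix ensembles for all $\beta$.
\textit{Nuclear Phys. B}, 817:224--251, 2009.

\bibitem{F}
Y. V. Fyodorov.
Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices.
\textit{Phys. Rev. Lett.}, 92:240601, 2004.

\bibitem{FK}
Y. V. Fyodorov and J. P. Keating.
Negative moments of characteristic polynomials of random GOE matrices and singularity-dominated strong fluctuations.
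\textit{J. Phys. A}, 36:4035--4046, 2003.

\bibitem{Kan}
J. Kaneko.
Selberg integrals and hypergeometric functions associated with Jack polynomials.
\textit{SIAM J. Math. Anal.}, 24:1086--1110, 1993.

\bibitem{KMI}
S. Kuriki, T. Matsubara, and S. Iso.
Expected number density of critical points of smooth Gaussian random fields in arbitrary dimensions.
arXiv:2607.23903.

\bibitem{WG}
T. Wirtz and T. Guhr.
Distribution of the smallest eigenvalue in the correlated Wishart model.
\textit{Phys. Rev. Lett.}, 111:094101, 2013.

\bibitem{XYZ}
H. Xu, H. Yang, and Q. Zeng.
On the expected number of critical points of locally isotropic Gaussian random fields.
arXiv:2307.12281.

\bibitem{ZCS}
Y. Zhao, D. Cheng, and A. Schwartzman.
An approximation to peak detection power using Gaussian random field theory.
arXiv:2301.04830.

\end{thebibliography}

\end{document}
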